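# Causal Prediction for Sequential Data without Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant causal prediction finds causes of a target $Y$ in time-ordered data by assuming that the mechanism of $Y$ never changes. We ask whether the time order can replace this assumption. We let the coefficients and noise terms of $Y$ and of its descendants be arbitrary strictly stationary processes that are independent of their inputs, with no conditions on mixing or moments. We construct an estimator that, at every sample size, contains only parents of $Y$ with probability at least $1-\alpha$. In a Gaussian change point model, a single intervention on $Y$ at an unknown time then reveals all parents whose coefficients are bounded away from zero. It suffices that the intervention moves the mean or variance of $Y$ by $\delta$, where $n\delta^2\gg\alpha^{-1}\log(1/\alpha)$. Every procedure with the same guarantee needs $n\delta^2\gtrsim\alpha^{-1}$. At a fixed level, the rate $n^{-1/2}$ therefore survives without invariance. The main tool is a time-shift test for a process that is never observed.

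## 1 Introduction

Pfister, Bühlmann and Peters (2019), abbreviated PBP below, consider a sequence $(Y_t,X_t)_{t\le n}$ in which
$$Y_t=\mu+X_t^{S^*}\beta+\varepsilon_t$$
with fixed parameters and i.i.d. Gaussian noise. The predictors may be intervened on at unknown times. By intersecting all sets that pass a test of invariance, PBP obtain an estimate with $\mathbb P(\hat S\subseteq S^*)\ge1-\alpha$.

Interventions on $Y$ are excluded. As PBP explain in their Section 2.3, one such intervention is expected to make every set fail the test. For the same reason, their method yields the whole graph only if one knows when each variable was intervened on.

Sequential data, however, also show *when* a conditional distribution changes. If mechanisms change independently, the distribution of a cause and the conditional distribution of its effect will rarely change at the same moment. In the wrong causal direction, one intervention typically changes both. This suggests the following question.

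*Can the timing of changes give the coverage guarantee when no mechanism is invariant, and how much data does that cost?*

The answer is positive for linear mechanisms that vary as independent stationary processes. The difficulty is that the coefficients may take new values at every time point. The model has more unknowns than observations, and rapidly varying coefficients can combine with the inputs to imitate a well-timed change.

### 1.1 Contribution and relation to other work

We prove three results.

1. **Coverage** holds in finite samples, with no bound on the number or size of the interventions on $Y$ (Theorem 3.2).
2. **One intervention on the target** identifies its parents, without a faithfulness assumption. Interventions on single predictors remain informative as well (Theorem 4.1). Applying the method to each variable gives the whole graph (Corollary 4.2).
3. **The cost** is a sample size of order $1/(\alpha\delta^2)$, up to a factor $\log(1/\alpha)$ (Theorems 4.1 and 4.3).

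The idea of reading causal order from breaks in marginal and conditional distributions is old; see Hoover (1990) and, for marginal changes, Tian and Pearl (2001). Independent or sparse changes are used by Ghassami et al. (2018), Huang et al. (2020), Perry et al. (2022) and Guo et al. (2023). Li et al. (2024) use the fact that a single shift affects only one conditional in a correct ordering. Our identification argument is a quantitative version of these ideas.

Peters et al. (2016, Section 6.2) allow interventions on the target in a bounded number of known environments. Huang, Peters and Pfister (2024) detect and locate such interventions in sequential data. As far as we know, none of these works bounds the probability of a false causal claim in finite samples when the target's mechanism may change at every observation.

Our calibration starts from the shift test of Harris (2020) and Yuan and Shou (2024); see Yao and Zhou (2026) for detection rates. From Harris we take the device of bounding a rejection probability by counting the shifts of a path that lead to rejection. These tests compare two observed series. Here the series to be shifted consists of latent regression coefficients, so the shifted data cannot be computed. Lemma B.1 overcomes this and is the main new step.

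Section 2 gives the model, Section 3 the tests and Section 4 the rates. Proofs are in Appendices B and C.

## 2 Causal prediction with changing mechanisms

We observe $Y_t\in\mathbb R$ and $X_t\in\mathbb R^{1\times d}$ for $t\in[n]=\{1,\dots,n\}$, and set $X^0_t=Y_t$. Bold letters denote whole trajectories. Intervals are sets of consecutive integers, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 Structural autonomy

**Definition 2.1 (autonomous pair).** Let $S\subseteq A\subseteq[d]$ and $D=[d]\setminus A$. The pair $(S,A)$ is *autonomous* if there are strictly stationary processes $(\mu_t,\beta_t)_{t\in\mathbb Z}$ and $(\nu_t,\Gamma_t)_{t\in\mathbb Z}$ such that

- (a) $Y_t=\mu_t+X_t^S\beta_t$ for $t\in[n]$, and the process $(\mu,\beta)$ is independent of $\mathbf X^A$;
- (b) $X_t^D=\nu_t+(X_t^A,Y_t)\Gamma_t$ for $t\in[n]$, and the process $(\nu,\Gamma)$ is independent of $(\mathbf X^A,\mathbf Y)$.

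The noise terms are included in $\mu_t$ and $\nu_t$.

**Assumption 1 (structural autonomy).** Some pair $(S^*,A^*)$ is autonomous.

### 2.2 Estimation and coverage

Given a test of autonomy for each pair, we follow Peters et al. (2016) and put
$$\hat S=\bigcap_{(S,A)\text{ accepted}}S,\tag{2.1}$$
with $\hat S=\varnothing$ if no pair is accepted. Whenever $(S^*,A^*)$ is accepted, we have $\hat S\subseteq S^*$.

### 2.3 Relation to causality and discussion of assumptions

**Example 2.2 (SCM with random coefficients).** Fix a directed acyclic graph on $\{0,\dots,d\}$, and let $A^*\subseteq[d]$ index the non-descendants of $Y$. The process $\mathbf X^{A^*}$ may be arbitrary. For every other index $j$, let
$$X_t^j\leftarrow\mu_t^j+X_t^{\mathrm{PA}(j)}\beta_t^j .$$
Suppose the processes $(\mu^j,\beta^j)$ are strictly stationary, and that they and $\mathbf X^{A^*}$ are jointly independent. Solving for the descendants shows that Assumption 1 holds with $S^*=\mathrm{PA}(0)$.

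Stationarity is a condition on the timing of interventions. It does not make the observed path homogeneous. For instance, any fixed schedule of interventions becomes stationary if it is repeated periodically and started at a uniformly random phase. The period may exceed $n$.

Assumption 1 and invariance do not imply each other. Assumption 1 excludes feedback from $Y$ to its later inputs, and interventions on $Y$ or its descendants that are coordinated with changes in their inputs. It also restricts the form of the descendants' mechanisms, and some such restriction is necessary (Remark A.1). If the sets accepted by the test of PBP are added to the intersection (2.1), coverage holds under either assumption.

## 3 Tests based on time shifts

Choose an integer $Q\ge3$, which plays the role of a grid size. Let $K$ be the smallest positive integer with
$$(3K+1)2^{-K}\le\frac{\alpha}{3Q},$$
and put
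$$r=\lfloor n/Q\rfloor,\qquad N=\Big\lfloor\frac{r}{6\cdot2^K}\Big\rfloor,\qquad b=\lceil N^{1/4}\rceil .$$
If $N=0$, every pair is accepted. From now on let $N\ge1$.

### 3.1 Local coefficients and error radii

Each part of Definition 2.1 has an input $W_t$ and an output. These are $X_t^A$ and $Y_t$ in (a), and $(X_t^A,Y_t)$ and $X_t^D$ in (b).

Let $Z_t$ be the column of all monomials of degree at most two in the input. Let $R_t$ be the row of all monomials of degree one or two in the output. For an autonomous pair,
$$R_t=Z_t^\top\theta_t,\qquad(\theta_t)_{t\in\mathbb Z}\text{ strictly stationary and independent of }\mathbf W.\tag{3.1}$$
In part (a), let $\Pi$ extract the entries that multiply $X_t^k$, $k\in A\setminus S$, in the equation for $Y_t$. Autonomy then also gives $\Pi\theta_t=0$.

Partition $[n]$ into fixed intervals with between $b$ and $2b$ elements, called blocks. For $t$ in a block $B$, define
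$$w_t=\Big(\frac1{|B|}\sum_{s\in B}Z_sZ_s^\top\Big)^{+}Z_t,\qquad V_t=w_tR_t,\qquad\xi_t=w_tZ_t^\top-\mathrm{Id},$$
where $+$ denotes the pseudoinverse. Write $\bar V(I)$ for the average of $V_t$ over $I$. For a block, this is the least squares coefficient. Under (3.1) we have $V_t=(\mathrm{Id}+\xi_t)\theta_t$, and $\xi$ depends on the input alone.

For a sequence $x$ and an interval $H$, let $x^H$ equal $x$ on $H$ and zero elsewhere, and let $\widehat{x^H}(\omega)=\sum_{t\in H}x_te^{i\omega t}$. Put $\lambda_H=\sup_\omega\|\widehat{\xi^H}(\omega)\|^2$. The *error radius* of an interval $I\subseteq H$ is
$$\rho_H(I)=\frac{2}{|I|\sqrt N}\bigg(\sum_{v\in\mathbb Z}\Big\|\sum_{t\in I}\xi^H_{t-v}V_t\Big\|^2\bigg)^{1/2}+\frac{8\lambda_H}{N|I|}\max_{t\in I}\|V_t\|.\tag{3.2}$$
It is computed from the data and serves as a standard error for $\bar V(I)$.

### 3.2 Choosing test statistics

**Detecting a jump at a given time.** Let $r\le\tau\le n-r$, and let $L$ be an integer with $2N\le L\le r/4$. Call an interval of length $L$ *left* if it lies in $(\tau-4L,\tau]$ and *right* if it lies in $(\tau,\tau+4L]$. Define

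- $g_L$, the minimum of $\|\bar V(I)-\bar V(I')\|$ over left $I$ and right $I'$;
- $o_L$, the maximum of the same distance over two intervals on the same side;
- $\rho_L$, the maximum of $\rho_H(I)$ over left and right $I$, with $H=(\tau-4L,\tau+4L]$.

The *jump test at $\tau$* rejects if
$$g_L>o_L+4\rho_L\qquad\text{for every such }L.\tag{3.3}$$

**Choosing the times from the input.** For $r\le t\le n-r$, put
$$m(t)=\Big\|\sum_{s\in(t,t+r]}Z_s-\sum_{s\in(t-r,t]}Z_s\Big\|.$$
Call $t$ a *candidate* if it is the smallest maximizer of $m$ within distance $r$ of $t$. Candidates are more than $r$ apart, so there are at most $Q$ of them.

**Detecting an omitted predictor.** For $0\le i<Q$, let $H=(ir,ir+2^{K+1}N]$. The *$i$th exclusion test* rejects if
$$\|\Pi\bar V(I)\|>\rho_H(I)\qquad\text{for every interval }I\subseteq H\text{ of length }2^KN.$$

**Proposition 3.1 (level of the elementary tests).** Under (3.1), conditionally on $\mathbf W$, each jump test rejects with probability at most $(3K+1)2^{-K}$. If $\Pi\theta_t=0$ for all $t$, the same holds for each exclusion test.

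We reject $(S,A)$ if any of the following rejects: a jump test for (a) at one of its candidates, a jump test for (b) at one of its candidates, or an exclusion test for (a). Part (b) is skipped if $D=\varnothing$. There are at most $3Q$ tests, and the candidates depend only on the respective input. A union bound gives the first main result.

**Theorem 3.2 (coverage property).** Under Assumption 1, for every $n$, $d$, $Q$ and $\alpha\in(0,1)$, the pair $(S^*,A^*)$ is accepted with probability at least $1-\alpha$. In particular,
$$\mathbb P(\hat S\subseteq S^*)\ge1-\alpha .$$

## 4 Detection rates

### 4.1 Asymptotic change point model

We study power conditionally on the timing of the interventions, in a version of the model of PBP (Section 4.1). The numbers $d$, $Q$, $M\ge1$ and $\gamma\in(0,1)$ are fixed. Everything else may depend on $n$.

**Assumption 2 (Gaussian change point model).** The observations are independent. The set $[n]$ is divided into intervals, called environments, each with at least $3n/Q$ elements. Within an environment the observations have a common Gaussian law, whose mean has norm at most $M$ and whose covariance eigenvalues lie in $[1/M,M]$.

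A change point is an *intervention on $X^j$* if the two adjacent laws come from linear Gaussian SCMs that share an acyclic graph and differ only in the assignment of $X^j$. The intercept, the coefficients and the noise variance may all change.

The *size* of the intervention is the absolute change in $\mathbb EX^j$ plus the absolute change in $\operatorname{Var}X^j$. A parent of $X^j$ is *strong* if its coefficient has modulus at least $1/M$ on at least one side of the change.

### 4.2 Asymptotic results

**Theorem 4.1 (rate consistency).** Suppose Assumption 2 holds, the level satisfies $n^{\gamma-1}\le\alpha_n\le1/2$, and
$$\frac{n\,\alpha_n\,\delta_n^2}{\log(1/\alpha_n)}\to\infty .$$

- (a) Suppose some change point is an intervention on $Y$ of size at least $\delta_n$. With probability tending to one, $S$ contains all strong parents of $Y$ for every accepted pair $(S,A)$.
- (b) Suppose some change point is an intervention on a predictor of size at least $\delta_n$. Let $S$ be a set for which the intercept, a slope or the residual variance of the population regression of $Y$ on $X^S$ changes there by at least $\delta_n$. With probability tending to one, $(S,A)$ is rejected for every $A$.

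The other change points may be of any kind. The procedure knows neither their times nor the variables on which they act. Remark A.2 explains why the size is measured on the marginal distribution.

For the whole graph, consider a linear Gaussian SCM with graph $\mathcal G$ and noise that is independent over time. Let each assignment alternate between two parameter values every $\lceil n/2\rceil$ steps, with independent uniform phases. Suppose all resulting laws satisfy the bounds on means and eigenvalues in Assumption 2, all parents are strong, and every switch has size at least $\delta_n$. No variable in this model has an invariant mechanism.

**Corollary 4.2 (recovery of the graph).** Fix $\alpha\in(0,1)$. In this model, form $\hat{\mathcal G}$ by applying (2.1) to each variable at level $\alpha/(d+1)$. For every $n$, the probability that $\hat{\mathcal G}$ contains a false edge is at most $\alpha$. If $n\delta_n^2\to\infty$, then
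$$\liminf_{n\to\infty}\mathbb P(\hat{\mathcal G}=\mathcal G)\ge1-\alpha-\frac{6(d+1)(d+4)}{Q}.$$

### 4.3 A lower bound

Let $d=1$ and $\delta>0$, and let $P_\tau$ be the law of
$$Y_t=X_t+\delta\,\mathbf 1\{t>\tau\}+\varepsilon_t,\qquad X_t,\varepsilon_t\ \text{i.i.d. }\mathcal N(0,1).$$

**Theorem 4.3 (cost of giving up invariance).** Let $n\ge2$ and $\alpha\le1/4$. Let $\hat S$ be any estimator with $\mathbb P(\hat S\subseteq S^*)\ge1-\alpha$ whenever Assumption 1 holds. If $P_\tau(\hat S=\{1\})\ge1/2$ for all $n/4\le\tau\le3n/4$, then
$$n\delta^2\ge\frac1{768\,\alpha}.$$

Theorem 4.1(a) is therefore rate optimal at every fixed level. Its dependence on the level is optimal up to the factor $\log(1/\alpha)$. By comparison, a Gaussian test of invariance detects a mean shift once $n\delta^2\gg\log(1/\alpha)$.

The reason for the difference is that a change can only be located to within about $\delta^{-2}$ time points. Two unrelated changes are that close with probability of order $1/(n\delta^2)$.

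## 5 Summary

For linear mechanisms, independent timing can replace invariance. The finite-sample coverage guarantee and the rate $n^{-1/2}$ both remain, and an intervention on the target becomes enough to find its parents. The price is a sample size that grows like $1/\alpha$.

We have not determined whether the factor $\log(1/\alpha)$ is necessary, or whether stationarity of the descendants' mechanisms can be dropped. The constants are far from practical: for $Q=10$ and $\alpha=0.05$, the condition $N\ge1$ alone requires about two million observations. The results establish what is statistically possible, and a test for short series would need a sharper calibration.

## Appendix A: Supporting material

Throughout, $\chi$ is the $2n$-periodic function on $\mathbb Z$ that equals one on $(0,n]$ and zero on $(n,2n]$. For $0\le\tau\le n$ and $t\in[n]$, we have $\chi(t-\tau)=\mathbf 1\{t>\tau\}$.

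**Remark A.1 (unrestricted descendants).** Suppose Definition 2.1(b) also allowed $X_t=f(Y_t)$ for an arbitrary polynomial $f$. In Section 4.3, replace the indicator by $\chi(t-\tau)$ with $\tau$ uniform modulo $2n$. Generate $2n$ observations and repeat them periodically.

Conditionally on the orbit of this sequence under shifts, $Y$ is stationary. Its $2n$ values are distinct, so $X_t=f(Y_t)$ for an interpolating polynomial. Coverage would force $\mathbb P(\hat S=\{1\})\le\alpha$. Since $\tau\in[n/4,3n/4]$ with probability at least $1/6$, some such $\tau$ would have $P_\tau(\hat S=\{1\})\le6\alpha$, however large $n$ and $\delta$ are.

**Remark A.2 (interventions of size zero).** In Example 3.2 of PBP, $Y_t=\beta_tX_t+\varepsilon_t$ with standard Gaussian $X_t$ and $\varepsilon_t$, and $\beta_t$ switches from $1$ to $-1$. The same law arises from i.i.d. $Y_t\sim\mathcal N(0,2)$ and $X_t=\beta_tY_t/2+\varepsilon_t'/\sqrt2$. With stationary switching, both directions satisfy Assumption 1. So an intervention that leaves the marginal law of $Y$ unchanged need not identify anything.

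## Appendix B: Proofs

### B.1 Proposition 3.1

*Proof.* Condition on $\mathbf W$ and fix a path $\theta$. Call $u\in\mathbb Z$ *rejecting* if the test rejects when $\theta_t$ is replaced by $\theta_{t+u}$. By (3.1), each $u$ is rejecting with the same probability. It therefore suffices to bound, for every path, the fraction of rejecting shifts in one fixed interval.

*Jump test.* Let $f(x)$ be the largest number of rejecting shifts in an interval of length $x$. We claim that
$$f(3L)\le f(2L)+6N\qquad(2N\le L\le r/4).\tag{B.1}$$
Take $J=(a,a+3L]$ and $H=(\tau-4L,\tau+4L]$, and put
$$I_1=\tau+(a-L,a],\qquad I_2=\tau+(a+L,a+2L],\qquad I_3=\tau+(a+3L,a+4L].$$
Each $I_j-J$ lies in $H$. Lemma B.1 gives centres $\kappa_1,\kappa_2,\kappa_3$, with at most $6N$ exceptional shifts in total.

For every $u\in J$, the interval $I_1-u$ is left and $I_3-u$ is right. If $u$ lies in the first third of $J$, then $I_2-u$ is right. If such a $u$ is rejecting and not exceptional, (3.3) for that shift gives
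$$\|\kappa_1-\kappa_2\|\ge g_L-2\rho_L>o_L+2\rho_L\ge\|\kappa_2-\kappa_3\|.$$
If $u$ lies in the last third, then $I_2-u$ is left, and the same reasoning gives the opposite strict inequality. The centres do not depend on $u$. Hence in one of the two outer thirds every rejecting shift is exceptional. The rest of $J$ is an interval of length $2L$, which proves (B.1).

For $j=2^iN$ with $0\le i<K$, apply (B.1) with $L=3j$ and with $L=2j$. Both are allowed, since $6\cdot2^KN\le r$. We obtain
$$f(8j)\le f(9j)\le f(6j)+6N\le f(4j)+12N.$$
As $f(4N)\le4N$, it follows that $f(2^K\cdot4N)\le4N(1+3K)$. Dividing by $2^K\cdot4N$ gives the claim.

*Exclusion test.* Apply Lemma B.1 with $I$ the second half of $H$ and $J=\{0,\dots,2^KN\}$. The centre satisfies $\Pi\kappa=0$, so only exceptional shifts can be rejecting. Their fraction is at most $2^{1-K}\le(3K+1)2^{-K}$. ∎

#### B.1.1 Intermediate results

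The next lemma is deterministic. It says that nearly all shifts of a coefficient path give nearly the same estimate for a given stretch of that path. Let $\bar V^u$ and $\rho_H^u$ be computed from $V_t^u=(\mathrm{Id}+\xi_t)\theta_{t+u}$.

**Lemma B.1 (agreement between shifts).** Let $\xi$ and $\theta$ be arbitrary sequences, and let $I,J,H$ be intervals with $I-J\subseteq H\subseteq[n]$. There is a set $G\subseteq I$ such that the centre $\kappa=|I|^{-1}\sum_{s\in G}\theta_s$ satisfies
$$\|\bar V^u(I-u)-\kappa\|\le\rho_H^u(I-u)$$
for all but at most $2N$ shifts $u\in J$.

#### B.1.2 Proofs of intermediate results

*Proof of Lemma B.1.* We may assume $|J|>2N$. Write $L=|I|$ and $\lambda=\lambda_H$. For $x=(x_s)_{s\in I}$, put $\|x\|_\infty=\max_s\|x_s\|$ and $\|x\|_2^2=\sum_s\|x_s\|^2$, and define the seminorms
$$\psi(x)=\frac1L\bigg(\sum_{v\in\mathbb Z}\Big\|\sum_{s\in I}\xi_{s-v}^Hx_s\Big\|^2\bigg)^{1/2},\qquad\rho(x)=\frac{2\psi(x)}{\sqrt N}+\frac{8\lambda}{NL}\|x\|_\infty .$$
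Parseval's identity gives $\psi(x)\le\sqrt\lambda\,\|x\|_2/L$. The sequence $x^u_s=(\mathrm{Id}+\xi_{s-u})\theta_s$ has average $\bar V^u(I-u)$, and $\rho(x^u)=\rho^u_H(I-u)$.

Let $U$ consist of $N$ shifts in $J$ with the smallest values of $\rho(x^u)$, and put
$$E_s=\frac1N\sum_{u\in U}\xi_{s-u},\qquad T_s=\frac1N\sum_{u\in U}x_s^u=(\mathrm{Id}+E_s)\theta_s .$$
Since $\rho$ is a seminorm,
$$\rho(T)\le\rho(x^u)\qquad\text{for all }u\in J\setminus U.\tag{B.2}$$
By Parseval's identity, $\|E\|_2^2\le\lambda/N$. So the set $G=\{s\in I:\|E_s\|\le1/2\}$ satisfies $|I\setminus G|\le4\lambda/N$.

Let $\theta'=\theta\mathbf 1_G$. On $G$ we have $\|\theta_s\|\le2\|T_s\|$ and $\theta'_s-T_s=-E_s\theta_s$. Off $G$ we have $\theta'_s-T_s=-T_s$ and $2\|E_s\|>1$. In both cases $\|\theta'_s-T_s\|\le2\|E_s\|\|T_s\|$. Therefore
$$\psi(\theta')\le\psi(T)+\frac{\sqrt\lambda}{L}\cdot2\sqrt{\frac\lambda N}\,\|T\|_\infty\le\frac{\sqrt N}{2}\rho(T).$$

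Now decompose
$$\bar V^u(I-u)-\kappa=e_u+\frac1L\sum_{s\in I\setminus G}x_s^u,\qquad e_u=\frac1L\sum_{s\in I}\xi_{s-u}\theta'_s .$$
The second term has norm at most $4\lambda\|x^u\|_\infty/(NL)\le\rho(x^u)/2$. For the first,
$$\sum_{u\in J}\|e_u\|^2\le\psi(\theta')^2\le N\rho(T)^2/4,$$
so at most $N$ shifts have $\|e_u\|>\rho(T)/2$. Discard these shifts and those in $U$. For the remaining ones, (B.2) gives the result. ∎

### B.2 Theorem 4.1

Below, $c$ and $C$ are positive constants that depend only on $d,Q,M,\gamma$, and $n$ is large. Note that $N\asymp n\alpha_n/\log(1/\alpha_n)$. Thus $\delta_n\sqrt N\to\infty$ and $b\ge n^{\gamma/5}$.

At a change point with adjacent densities $p_1,p_2$, let $q=\log(p_2/p_1)$. For a set $A$, write
$$q=q_A+q_Y+q_D,$$
where the three terms are the log density ratios of $X^A$, of $Y$ given $X^A$, and of $X^D$ given $(X^A,Y)$. All are polynomials of degree at most two. The norm of a polynomial is that of its coefficient vector, and $\partial_k$ is the derivative in $X^k$.

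A Gaussian law, marginal or conditional, can be described by its first two (conditional) moments, by its regression parameters, or by the coefficients of its log density. The maps between these descriptions are smooth. They are therefore Lipschitz on the compact parameter set of Assumption 2, which we use repeatedly.

*Proof of Theorem 4.1.* Choose $\eta=\eta_n=o(\delta_n)$ with $\eta\sqrt N\to\infty$. Work on the event of Proposition B.2, and let $(S,A)$ be accepted.

(a) The marginal law of $Y$ changes, so $\|q_A+q_Y\|\ge c\delta_n$. By (P2), $\|q_D\|\le\eta$. Lemma B.3 gives
$$c\delta_n\le\|\partial_0q\|=\|\partial_0q_Y+\partial_0q_D\|,$$
and hence $\|q_Y\|\ge c\delta_n$. By (P1), $\|q_A\|\le\eta$.

Let $k\in[d]\setminus S$. If $k\notin A$, then $\partial_kq_Y=0$. If $k\in A\setminus S$, then $\|\partial_kq_Y\|\le C\eta$ by (P3). In both cases $\|\partial_kq\|\le C\eta$. By Lemma B.3, $k$ is not a strong parent.

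(b) Suppose $S$ is as in the statement. By (P3), in each environment the parameters of the regression of $Y$ on $X^S$ are within $C\eta$ of the corresponding parameters for $X^A$. Hence $\|q_Y\|\ge c\delta_n$. Now (P1) gives $\|q_A\|\le\eta$, and then (P2) gives $\|q_D\|\le\eta$.

Let $X^j$ be the variable intervened on. If $j\in A$, its mean and variance change by at most $C\eta$, which contradicts the assumed size. If $j\in D$, then $\|\partial_jq\|=\|\partial_jq_D\|\le C\eta$, which contradicts Lemma B.3. So $(S,A)$ cannot be accepted. ∎

#### B.2.1 Intermediate results

**Proposition B.2 (properties of accepted pairs).** Suppose Assumption 2 holds, $n^{\gamma-1}\le\alpha_n\le1/2$ and $\eta\sqrt N\to\infty$. With probability tending to one, every accepted pair satisfies:

- (P1) $\min(\|q_A\|,\|q_Y\|)\le\eta$ at every change point;
- (P2) $\min(\|q_A+q_Y\|,\|q_D\|)\le\eta$ at every change point;
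- (P3) in every environment, the slopes of $X^{A\setminus S}$ in the population regression of $Y$ on $X^A$ have norm at most $\eta$.

**Lemma B.3 (variables in the likelihood ratio).** At an intervention on $X^j$ of size at least $\delta$, we have $\|\partial_kq\|\ge c\delta$ for $k=j$ and for every strong parent $k$ of $j$.

#### B.2.2 Proofs of intermediate results

*Proof of Proposition B.2.* There are boundedly many pairs and change points, so we treat one at a time. For a given input and output, define the deterministic matrix $\Theta_t$ by $\mathbb E(R_t\mid W_t)=Z_t^\top\Theta_t$. It exists by Gaussianity, is bounded, and is constant in each environment.

*Step 1: the error radii.* On the event of Lemma C.1(i),
$$\rho_H(I)\le C/\sqrt N\qquad\text{whenever }I\subseteq H,\ |I|\ge N,\ |H|\le8|I|.\tag{B.3}$$
To see this, use the seminorm $\psi$ from the proof of Lemma B.1. The identity of Parseval and the Cauchy–Schwarz inequality give
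$$\psi(V-\Theta)\le|I|^{-1}\,\|\widehat{\xi^H}\|_4\,\|\widehat{(V-\Theta)^I}\|_4\le C.$$
In $\psi(\Theta)$, at most $9|I|$ inner sums are nonzero. Each has norm at most $Cb$, because $\Theta$ has at most $Q$ constant pieces. Thus $\psi(\Theta)\le Cb/\sqrt{|I|}\le C$. The second term of (3.2) is at most $Cb^{3/2}\log(n)/N=o(N^{-1/2})$. This proves (B.3).

*Step 2: locating a change in the input.* Suppose (P1) or (P2) fails at a change between $\tau$ and $\tau+1$. Use part (a) or part (b) of the test, respectively. Both
$$\Delta=\mathbb EZ_{\tau+1}-\mathbb EZ_\tau\qquad\text{and}\qquad\Delta'=\Theta_{\tau+1}-\Theta_\tau$$
then have norm at least $c\eta$.

For $|k|\le2r$, the windows defining $m(\tau+k)$ meet only the two adjacent environments. Hence
$$m(\tau+k)=\|(1-h_k)r\Delta+z_k\|,\qquad h_k=\min(|k|/r,1),$$
where $z_k$ is the same contrast applied to $Z-\mathbb EZ$. Lemma C.1(ii), at the points $\tau$ and $\tau\pm r$, gives, uniformly in $k$,
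$$\|z_0\|=r\,O_{\mathbb P}(N^{-1/2}),\qquad\|z_k-z_0\|\le\max(|k|,N)\,O_{\mathbb P}(N^{-1/2}).$$
Write the vector inside the norm as $(1-h_k)(r\Delta+z_0)+h_kz_0+(z_k-z_0)$. The triangle inequality yields
$$m(\tau+k)\le m(\tau)-h_k\big(r\|\Delta\|-2\|z_0\|\big)+\|z_k-z_0\|.$$
We have $h_kr\ge|k|/2$ and $\|\Delta\|\sqrt N\to\infty$. So, with probability tending to one, $m(\tau+k)<m(\tau)$ whenever $N/2\le|k|\le2r$. The smallest maximizer $\hat\tau$ of $m$ on $[\tau-2r,\tau+2r]$ then satisfies $|\hat\tau-\tau|<N/2$ and is a candidate.

*Step 3: the jump test at $\hat\tau$.* All left and right intervals of length $L$ lie within $5L$ of $\tau$ and meet only the two adjacent environments. By Lemma C.1(ii), uniformly over these intervals and over $L$,
$$\bar V(I)=\Theta_\tau+\pi_I\Delta'+O_{\mathbb P}(N^{-1/2}),$$
where $\pi_I$ is the fraction of $I$ after $\tau$. Since $L\ge2N$, we have $\pi_I\le1/4$ for left intervals and $\pi_I\ge3/4$ for right intervals. With (B.3), this gives
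$$\min_L\,(g_L-o_L-4\rho_L)\ge\|\Delta'\|/4-O_{\mathbb P}(N^{-1/2}).$$
So the pair is rejected with probability tending to one.

*Step 4: the exclusion tests.* Every environment contains the window of some exclusion test. On that window, $\Pi\bar V(I)=\Pi\Theta_t+O_{\mathbb P}(N^{-1/2})$ uniformly, by Lemma C.1(ii). Moreover, $\Pi\Theta_t$ is the vector of slopes in (P3). If its norm exceeds $\eta$, then (B.3) shows that the test rejects with probability tending to one. ∎

*Proof of Lemma B.3.* Let $\ell_1,\ell_2$ be the standardized noise terms of $X^j$ before and after the change, written as affine functions of the variables. Their coefficients are bounded. The coefficient of $X^j$ in $\ell_i$ is $1/\sigma_i$, where $\sigma_i^2\in[1/M,M]$ is the noise variance.

All other factors of the density cancel, so
$$q=\tfrac12(\ell_1^2-\ell_2^2)+\log(\sigma_1/\sigma_2).$$
In particular, $\delta\le C\|q\|\le C\|\ell_1-\ell_2\|$, and $\delta$ is bounded.

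Let $a_i$ be the coefficient of $X^k$ in $\ell_i$. By symmetry we may assume $|a_1|\ge c$. We have $\partial_kq=a_1\ell_1-a_2\ell_2$.

If $a_1a_2\le0$, the coefficient of $X^j$ in $\partial_kq$ has modulus at least $c$, and we are done. Otherwise, the coefficient of $X^k$ is $a_1^2-a_2^2$, which gives $|a_1-a_2|\le C\|\partial_kq\|$. The identity
$$a_1(\ell_1-\ell_2)=\partial_kq+(a_2-a_1)\ell_2$$
then gives $\|\ell_1-\ell_2\|\le C\|\partial_kq\|$. ∎

### B.3 Corollary 4.2

*Proof.* Example 2.2 applies to each target. By Theorem 3.2, all $d+1$ true pairs are accepted with probability at least $1-\alpha$. On this event there is no false edge.

Given the phases, Assumption 2 holds unless a switch is closer than $3n/Q$ to a switch of another variable or to an end of the sample. There are $\binom{d+1}{2}+2(d+1)$ such events, each of probability at most $12/Q+o(1)$. Every variable switches at least once, so outside these events Theorem 4.1(a) applies to every target. The convergence is uniform in the phases, because that theorem holds along every sequence of them.

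If, for each target, the true pair is accepted and every accepted pair contains all parents, then $\hat{\mathcal G}=\mathcal G$. ∎

### B.4 Theorem 4.3

*Proof.* For integers $\tau,\tau'$, let $P_{\tau,\tau'}$ be the law of
$$Y_t=\delta\chi(t-\tau)+\sqrt2\,\varepsilon_t,\qquad X_t=\tfrac12Y_t-\tfrac\delta2\chi(t-\tau')+\tfrac1{\sqrt2}\varepsilon_t',$$
with independent standard Gaussian noise. For $0\le\tau,\tau'\le n$, a direct calculation gives
$$P_{\tau,\tau}=P_\tau,\qquad\mathrm{KL}(P_\tau\,\|\,P_{\tau,\tau'})=|\tau-\tau'|\,\delta^2/4 .$$

Put $h=\min\{n/4,1/(2\delta^2)\}$. Suppose $n/4\le\tau\le3n/4$ and $0\le\tau'-\tau\le h$. Pinsker's inequality bounds the total variation distance between $P_\tau$ and $P_{\tau,\tau'}$ by $1/4$. Hence $P_{\tau,\tau'}(\hat S=\{1\})\ge1/4$. There are at least $nh/3$ such pairs.

Now draw $\tau$ and $\tau'$ independently and uniformly modulo $2n$. The resulting law satisfies Assumption 1 with $S^*=A^*=\varnothing$. Therefore
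$$\alpha\ge\frac1{4n^2}\cdot\frac{nh}3\cdot\frac14=\min\Big\{\frac1{192},\frac1{96\,n\delta^2}\Big\}.$$
This proves the theorem when $\alpha<1/192$.

For $\alpha\ge1/192$, use the law $P_n=P_{n,n}$, which has no change. It also satisfies Assumption 1 with $S^*=\varnothing$, and its total variation distance from $P_\tau$ is at most $\delta\sqrt n/2$. Thus $\delta\sqrt n/2\ge1/2-\alpha\ge1/4$, and $n\delta^2\ge1/4\ge1/(768\alpha)$. ∎

## Appendix C: Auxiliary results

We use the following consequence of the convex distance inequality (Talagrand, 1995, Theorem 4.1.1). Let $F$ be a convex function of independent random vectors, each of norm at most $a$, and let $F$ be $\Lambda$-Lipschitz in the Euclidean norm. Then
$$\mathbb P(F>\operatorname{median}F+x)\le2\exp\{-x^2/(16\Lambda^2a^2)\}.\tag{C.1}$$
We write $\|\cdot\|_4$ for the $L^4$ norm with respect to $d\omega/2\pi$ on $[0,2\pi]$.

**Lemma C.1 (concentration of local coefficients).** In the setting of Proposition B.2, let $\zeta$ be any of the sequences $\xi$, $V-\Theta$ and $Z-\mathbb EZ$.

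- (i) With probability tending to one, $\max_t\|V_t\|\le C\sqrt b$, every sum of $\xi$ over an interval has norm at most $Cb$, and all intervals $H\subseteq[n]$ with $|H|\ge N$ satisfy
$$\lambda_H\le C|H|\,b\log n,\qquad\|\widehat{\zeta^H}\|_4\le C|H|^{1/2}.$$
- (ii) Put $\Sigma(t)=\sum_{s\le t}\zeta_s$. For every deterministic sequence $\tau=\tau_n\in\{0,\dots,n\}$,
$$\max_{0\le t\le n}\frac{\|\Sigma(t)-\Sigma(\tau)\|}{\max(|t-\tau|,N)}=O_{\mathbb P}(N^{-1/2}).$$

*Proof. Truncation.* By compactness, the matrices $\mathbb EZ_tZ_t^\top$ are uniformly positive definite, and the moments of $Z_t$ and $R_t$ of each order are bounded. For a block $B$, define the events
$$\Omega_B'=\Big\{\sum_{t\in B}Z_tZ_t^\top\succeq c|B|\,\mathrm{Id}\Big\},\qquad\Omega_B=\Omega_B'\cap\Big\{\sum_{t\in B}\big(\|Z_t\|^4+\|R_t\|^4\big)\le Cb\Big\}.$$
For suitable constants, the inequalities of Rosenthal and Markov give $\mathbb P(\Omega_B^c)=O(b^{-p})$ for every fixed $p$. Hence $\mathbb P(\Omega_B^c)\le n^{-2}$, and all $\Omega_B$ hold with probability at least $1-1/n$.

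On $\Omega_B'$ we have $\|w_t\|\le C\|Z_t\|$ and $\sum_{t\in B}\xi_t=0$. On $\Omega_B$ we also have $\sum_{t\in B}\|\zeta_t\|^2\le Cb$, and so $\sum_{t\in B}\|\zeta_t\|\le Cb$. This gives the first two claims of (i).

*Centring.* For a block inside one environment and complex numbers $a_t$, we claim that
$$\|\mathbb E\zeta_t\mathbf 1_{\Omega_B}\|\le C/n,\qquad\mathbb E\Big\|\sum_{t\in B}a_t\zeta_t\mathbf 1_{\Omega_B}\Big\|^2\le C\sum_{t\in B}|a_t|^2.\tag{C.2}$$
The variables $\xi_t\mathbf 1_{\Omega_B}$ are exchangeable, have bounded second moments and sum to zero. They are therefore centred, and each cross moment is $-1/(|B|-1)$ times the second moment. This proves (C.2) for $\xi$.

Next, $V_t-\Theta_t=\xi_t\Theta_t+w_te_t$ with $e_t=R_t-Z_t^\top\Theta_t$. Given the inputs, the variables $w_te_t\mathbf 1_{\Omega_B'}$ are independent and centred, and their unconditional second moments are bounded. Replacing $\Omega_B'$ by $\Omega_B$ cannot increase the second moment of a weighted sum. By the Cauchy–Schwarz inequality, it changes each mean by at most $C/n$. The same argument applies to $Z-\mathbb EZ$, and (C.2) follows.

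On these blocks, put $\tilde\zeta_t=\zeta_t\mathbf 1_{\Omega_B}-\mathbb E\zeta_t\mathbf 1_{\Omega_B}$. On the at most $Q$ other blocks, put $\tilde\zeta_t=0$. When all $\Omega_B$ hold,
$$\sum_t\|\zeta_t-\tilde\zeta_t\|\le Cb\le C\sqrt N.$$
It therefore suffices to prove the remaining claims for $\tilde\zeta$. Its blocks are independent and centred, satisfy the second bound in (C.2), and have Euclidean norm at most $C\sqrt b$.

*Fourier bounds.* For fixed $H$ and $\omega$, the transform of $\tilde\zeta^H$ is a sum of at most $C|H|/b$ independent centred terms. Each has norm at most $Cb$ and second moment at most $Cb$.

Hoeffding's inequality bounds this sum by $C\sqrt{|H|b\log n}$ with probability at least $1-n^{-5}$. Take a union bound over all intervals and $n^2$ equally spaced frequencies. The derivative in $\omega$ has norm at most $Cn^2$, so the bound extends to all frequencies. This proves the claim on $\lambda_H$.

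The fourth moment of the same sum is at most $C(|H|^2+|H|b^2)\le C|H|^2$. So the $L^4$ norm of the transform has median at most $C|H|^{1/2}$. As a function of $\tilde\zeta$, this norm is convex. It is also $|H|^{1/4}$-Lipschitz, since
$$\|\widehat{x^H}\|_4^4\le\sup_\omega\|\widehat{x^H}(\omega)\|^2\,\|x\|_2^2\le|H|\,\|x\|_2^4 .$$
By (C.1), it exceeds its median by $|H|^{1/2}$ with probability at most $2\exp(-cN^{1/4})$. A union bound over $H$ completes (i).

*Partial sums.* Apply Kolmogorov's inequality to the block sums of $\tilde\zeta$, noting that incomplete blocks contribute at most $Cb$. For large $x$ and all $j\ge0$, some partial sum between $\tau$ and a point within distance $2^jN$ exceeds $x2^j\sqrt N$ in norm with probability at most $Cx^{-2}2^{-j}$. Summing over $j$ proves (ii). ∎
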